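\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\rx}{{\sf Rx}}
\newcommand{\ravg}{r_{\rm avg}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\minrank}{{\rm minrk}_q}

\title{Near-Optimal Index Codes for Large Min-Rank\\ with Locality Two at Almost All Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{locality} of a receiver in an index code is the number of codeword symbols it reads per message symbol it decodes. Problems with $N$ receivers and min-rank $N-1$ are known to have optimal linear codes with locality two. We consider single unicast problems whose optimal broadcast rate is $N-k$, for any $k\geq 1$. The saving $k$ is bounded exactly when the min-rank is within a constant of $N$. For every $\varepsilon>0$ we obtain a code of rate at most $N-(1-\varepsilon)k$ in which every receiver has locality at most $k+1$, and all but $2^{{\rm poly}(k/\varepsilon)}$ receivers have locality at most two. When $k\leq(\log N)^{1/5}$, we also determine, up to $o(1)$, the smallest average locality at which any fixed fraction $\theta<1$ of the saving can be attained. The answer is expressed through the storage codes of the side information graph and involves no locality constraint. The results hold for general (possibly non-linear) codes and, separately, for vector linear codes over any finite field. The message length is unrestricted.
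\end{abstract}

\section{Introduction}

In index coding~\cite{BK,BBJK} a transmitter serves $N$ receivers over a common noiseless channel. Each receiver wants one message and already holds some of the others, so coding across messages can bring the \emph{broadcast rate} below $N$. The receivers pay for this saving, since each of them may have to listen to many more symbols than it wants. The ratio of the symbols read by a receiver to the symbols it decodes is its \emph{locality}. The basic question is how much locality is needed to attain a given rate.

Haviv and Langberg~\cite{HL} introduced locally decodable index codes in their study of random graphs. Natarajan, Krishnan and Lalitha~\cite{NKL} determined the optimal rate at locality one, and the whole trade-off for the directed $3$-cycle. Karmoose \emph{et al.}~\cite{KSCF} showed how to reduce the locality of a scalar linear code by increasing its length.

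The work closest to ours is that of Natarajan, Dau, Krishnan and Lalitha~\cite{NDKL}; see also~\cite{NKLD}. They found the trade-off of vector linear codes for directed cycles, and that of scalar linear codes for all problems of min-rank $N-1$. In these problems coding saves one transmission, and locality two suffices to save it. Their codes are built on a single cycle. Time sharing among cycles gives locality two for any problem, but if the optimal rate is $N-k$ the saving it guarantees is only $\Omega(k/(\log k\log\log k))$~\cite{CASL,Seymour}. It falls short already for $k=2$: on the bidirected triangle it saves $3/2$.

In this paper we treat problems with optimal rate $N-k$ for every $k\geq1$, allowing non-linear codes and arbitrary message lengths.
\begin{itemize}
\item The optimal rate can be approached with locality $k+1$ at every receiver (Theorem~\ref{thm:overall}). Some problems need locality greater than $k^{0.29}$ for this (Example~\ref{ex:power}).
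\item A fraction $1-\varepsilon$ of the saving can be attained with locality at most $k+1$ everywhere and at most two at all but $2^{{\rm poly}(k/\varepsilon)}$ receivers (Theorem~\ref{thm:main}). The number of exceptions does not depend on $N$ or on the alphabet.
\item For $k\leq(\log N)^{1/5}$ and any fixed fraction $\theta<1$ of the saving, we give a converse and an achievability bound on the average locality that agree up to $o(1)$ (Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:asymptotic}). The bounds are in terms of the smallest total storage of a storage code on the graph.
\end{itemize}

Optimal codes are not known for these problems, so our proof transforms an arbitrary code. We keep its behaviour on a small \emph{core} of receivers and turn almost all other receivers into relays. A given core may overload the relays. We show that the overload at a vertex is paid for by the drop in a certain entropy when the core is enlarged. These drops telescope, so time sharing along a chain of cores makes the overload small.

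Several tools are borrowed. Section~\ref{sec:structure} refines the duality between index codes and storage codes~\cite{Maz,SD}, using Slepian--Wolf binning~\cite{SW} and the count of singly queried symbols from~\cite{NDKL}. The relays use random linear network coding for correlated sources~\cite{Ho}, together with a form of the bound of Langberg, Sprintson and Bruck on the number of encoding nodes~\cite{LSB}. Lemma~\ref{lem:family} is an approximate, entropic analogue of the bound on the number of important separators~\cite{Marx,CHM}. We prove each of these tools in the form in which it is needed.

\noindent\emph{Notation:} We write $[N]=\{1,\dots,N\}$. Entropies are to the base $q$, the size of the field $\Fb_q$. For a tuple $x$ and an index set $S$, we write $x_S=(x_i,\,i\in S)$. For weights $a_v$, we write $a(S)=\sum_{v\in S}a_v$. Paths, walks and cycles are directed.

\section{System Model \& Preliminaries}\label{sec:model}

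Receiver $\rx_i$, $i\in[N]$, demands $x_i\in\Fb_q^M$ and knows $x_{K_i}$, where $K_i\subseteq[N]\setminus\{i\}$. The side information graph $G$ has an edge $(i,j)$ whenever $j\in K_i$. An index code consists of an arbitrary map $x\mapsto c\in\Fb_q^\ell$ and fixed query sets $R_1,\dots,R_N\subseteq[\ell]$ such that $c_{R_i}$ and $x_{K_i}$ always determine $x_i$. Its rate is $\ell/M$. The locality of $\rx_i$ is $r_i=|R_i|/M$, and the average locality is $\ravg=\sum_i r_i/N$.

Let $\beta(G)$ be the infimum of the rates over all message lengths $M$. The \emph{saving} of $G$ is
\[
k=N-\beta(G).
\]
We assume that $G$ has a cycle, so that $k\geq1$; otherwise uncoded transmission is optimal. For $0\leq s<k$, let $r_G^*(s)$ be the infimum of $\ravg$ over codes of rate at most $N-s$.

If $S$ induces an acyclic subgraph, then the messages outside $S$ and the symbols queried by $S$ determine $x_S$, one message after another. Hence
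\begin{equation}\label{eq:acyclic}
\Big|\bigcup_{i\in S}R_i\Big|\geq|S|M .
\end{equation}
Fix a smallest set $F$ of vertices that meets every cycle, and let $\tau=|F|$. By~\eqref{eq:acyclic}, $k\leq\tau$. The min-rank $\minrank(G)$ is the optimal scalar linear rate~\cite{BBJK}, so $N-\minrank(G)\leq k$. Conversely, coding on a cycle saves one transmission, so $G$ has at most $N-\minrank(G)$ disjoint cycles. By~\cite{RRST}, $\tau$ is bounded by a function of the largest number of disjoint cycles. Thus $k$ is bounded on a family of problems if and only if $N-\minrank(G)$ is bounded on it.

Time sharing shows that the fractional cycle packing number $\nu^*$ is at most $k$. Seymour~\cite{Seymour} proved that $\tau=O(\nu^*\log(4\nu^*)\log\log_2(4\nu^*))$. We only use the consequence
\begin{equation}\label{eq:tau}
\tau=O(k^2).
\end{equation}

The following example shows that locality two cannot be guaranteed at all receivers. It uses lexicographic products, which were applied to index coding in~\cite{BKL}.

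\begin{example}[Powers of the directed $4$-cycle]\label{ex:power}
Let the vertex set be $\mathbb{Z}_4^d$, with an edge $(u,v)$ if $v_j=u_j+1$ at the first position $j$ where $u$ and $v$ differ. The $4$-cycle is fitted by a matrix of rank $3$, and the $d$th Kronecker power of this matrix fits $G$. Hence $\minrank(G)\leq3^d$.

View the vertices as the leaves of a $4$-ary tree. Keeping three children at every node leaves an acyclic set of $3^d$ vertices, so $\beta(G)=3^d$. Let $J$ be the number of sets obtained in this way. A set of leaves that meets all of them must have the same property in at least two subtrees of the root. By induction it has at least $2^d$ elements.

In a code of rate at most $3^d+\delta$, each of the $J$ sets leaves at most $\delta M$ symbols unqueried, by~\eqref{eq:acyclic}. So all but $J\delta M$ symbols are queried by at least $2^d$ receivers, and
\[
\ravg\geq 2^d(3^d-J\delta)/4^d .
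\]
As $\delta\to0$ this bound tends to $(3/2)^d>k^{0.29}$. It exceeds two already for $d=2$, where $k=7$.
\end{example}

A \emph{storage code} on $G$ is a non-empty set $\Cc\subseteq(\Fb_q^M)^N$ on which $y_i$ is a function of $y_{K_i}$ for every $i$. We identify it with a uniformly random codeword $X=(X_1,\dots,X_N)$, and write $h(\cdot)=H(\cdot)/M$. Its \emph{dimension} is $h(X)$. Induction along the acyclic graph $G-F$ gives the following rule, in which walks of length zero are included:
\begin{equation}\label{eq:determine}
\text{if every walk from $v$ to $F$ meets $B$, then $X_v$ is a function of $X_B$.}
\end{equation}

Consider the closure of the set of pairs $(s,w)$ for which some storage code has $h(X)\geq s$ and $\sum_ih(X_i)\leq w$. Let $w_G(s)$ be the smallest $w$ such that $(s,w)$ lies in this closure. It is the least total storage that supports dimension $s$ when each vertex has unit capacity. Concatenating codes shows that $w_G$ is convex. Also $w_G(0)=0$, and $w_G\leq N$ wherever it is finite.

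For a multiple $m$ of $|\Cc|$, let $\Tc_m\subseteq\Cc^m$ consist of the sequences in which all codewords occur equally often. If $\Cc$ is linear, let $\Tc_m=\Cc^m$ instead. In both cases $\log_q|\Tc_m|=mH(X)-o(m)$. Moreover, for any sets $I,J$ of coordinates of $X$ and any $y\in\Tc_m$,
\begin{equation}\label{eq:types}
\big|\{y'_I:\ y'\in\Tc_m,\ y'_J=y_J\}\big|\leq q^{mH(X_I|X_J)} .
\end{equation}
Indeed, for $m$ independent copies of $X$, each of these values has conditional probability exactly $q^{-mH(X_I|X_J)}$ given $y_J$.

All our results remain true if every index code and every storage code is required to be $\Fb_q$-linear, including those in the definitions of $k$, $r^*_G$ and $w_G$. We indicate the changes in the proofs where there are any.

\section{Structure of Locally Decodable Index Codes}\label{sec:structure}

Index codes and storage codes are known to be dual to each other~\cite{Maz,SD}. In this section we follow the locality through both directions of the duality.

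\subsection{From index codes to storage codes}

For linear codes, it is shown in~\cite{NDKL} that the symbols queried by only one receiver may be assumed to depend on its demand alone. A random restriction of the messages serves the same purpose for arbitrary codes.

\begin{lemma}\label{lem:converse}
If an index code has rate at most $N-s$, where $s\geq0$, then
\[
w_G(s)\leq N(\ravg-1)+2s .
\]
\end{lemma}
\begin{proof}
Discard the symbols that are never queried. Let $\Sc_i$ index the symbols queried only by $\rx_i$, and let $\Mc$ index those queried at least twice. If $|\Sc_i|>M$, replace these symbols by $x_i$. Neither step increases the rate or $\ravg$.

Let the resulting rate be $N-s'$, where $s'\geq s$. The case $s=0$ is trivial. Otherwise $w_G(s)\leq(s/s')w_G(s')$ and $\ravg\geq1$, so it is enough to prove the bound for $s'$. We therefore assume that $\ell=(N-s)M$. Counting queries as in~\cite[Lemma~1]{NDKL} gives $MN\ravg\geq2\ell-\sum_i|\Sc_i|$, that is,
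\begin{equation}\label{eq:count}
\sum_i(M-|\Sc_i|)\leq M\big(N(\ravg-1)+2s\big).
\end{equation}

For a message tuple $x$, let $\Lambda_i(x)$ be the set of values $x'_i$ taken by the tuples $x'$ with $c_\Mc(x')=c_\Mc(x)$ and $x'_{K_i}=x_{K_i}$. Decodability gives $|\Lambda_i(x)|\leq q^{|\Sc_i|}$. Choose independent, uniformly random sets $\Xc_i\subseteq\Fb_q^M$ of sizes $n_i=\lceil q^{M-|\Sc_i|}/(2N)\rceil$. Call $x\in\prod_i\Xc_i$ \emph{isolated} if $\Lambda_i(x)\cap\Xc_i=\{x_i\}$ for all $i$. Given that $x\in\prod_i\Xc_i$, this fails at a fixed $i$ with probability at most
\[
(q^{|\Sc_i|}-1)\,\frac{n_i-1}{q^M-1}\leq\frac1{2N}.
\]
So some choice of the sets has at least $\frac12\prod_in_i$ isolated tuples. Keep those with the most frequent value of $c_\Mc$. Two of them that agree on $K_i$ must agree at $i$, so they form a storage code. It satisfies $H(X_i)\leq M-|\Sc_i|$ and
\[
H(X)\geq\sum_i(M-|\Sc_i|)-|\Mc|-O(1)=sM-O(1),
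\]
where the constant depends only on $N$. Repeating the index code makes $M$ arbitrarily large, and~\eqref{eq:count} completes the proof.

For a linear index code, take $\Xc_i$ to be a subspace of dimension $M-|\Sc_i|$ that meets the subspace $\Lambda_i(0)$ only in zero, and use $\Cc=\{x\in\prod_i\Xc_i:c_\Mc(x)=0\}$.
\end{proof}

In particular there are storage codes of dimension arbitrarily close to $k$, and $w_G$ is finite on $[0,k]$.

\subsection{From storage codes to index codes}

The next lemma says that a receiver pays, in locality, only for the entropy of the data that it uses in the storage code.

\begin{lemma}\label{lem:local}
Let $X$ be a storage code in which the coordinates of each $X_i$ are partitioned into blocks. Suppose that each $X_i$ is a function of $X_{\Bc_i}$, where $\Bc_i$ is a set of blocks belonging to vertices of $K_i$. Let $b_i>0$ satisfy $b_i\geq h(X_{\Bc_i})$. Then for every $\delta>0$ there is an index code of rate at most $N-h(X)+\delta$ with $r_i\leq1+b_i$ for all $i$.
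\end{lemma}
\begin{proof}
Order the blocks, and let $\Bc_0$ be the set of all blocks. For $y\in\Tc_m$, block $j$ gives a vector $y_j$. Put $\hat y_j=\Phi_jy_j$, where the $\Phi_j$ are independent, uniformly random invertible matrices. For $0\leq i\leq N$, let $\pi_i(y)$ consist of the first
\[
\big\lceil mH(X_j\,|\,X_{j'},\ j'\in\Bc_i,\ j'<j)+\sqrt m\,\big\rceil
\]
coordinates of $\hat y_j$ for each $j\in\Bc_i$. If $\hat y_j$ is shorter than this, all of it is taken.

Suppose that, within $\Bc_i$, the sequences $y$ and $y'$ differ exactly on a non-empty set $J$ of blocks. By the chain rule,
\[
\Pr[\pi_i(y)=\pi_i(y')]\leq q^{-mH(X_J|X_{\Bc_i\setminus J})-\sqrt m}.
\]
Call $y$ \emph{good} if, for every $i$, each $y'\in\Tc_m$ with $\pi_i(y')=\pi_i(y)$ agrees with $y$ on $\Bc_i$. By~\eqref{eq:types} and a union bound, each $y$ is good with probability $1-o(1)$. Fix matrices for which at least half of $\Tc_m$ is good.

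The map $\pi_0$ is injective on good sequences, and it uses a set $I$ of $mH(X)+o(m)$ coordinates. The image of the good sequences therefore has density $q^{-o(m)}$ in $\Fb_q^I$. Choosing translates at random shows that $q^{o(m)}$ translates of this image cover $\Fb_q^I$.

Given messages $x$ of length $mM$, the encoder picks a good $y$ for which $e=x-\hat y$ restricts on $I$ to one of the translation vectors. It sends a header of $o(m)$ symbols that identifies $e_I$, followed by the other coordinates of $e$. The rate is $N-h(X)+o(1)$.

Receiver $\rx_i$ reads the header, the transmitted coordinates of $e_i$, and the transmitted coordinates of $e$ at the positions used by $\pi_i$. With its side information it computes $\pi_i(y)$. From this it finds $y_{\Bc_i}$, then $y_i$, and finally $x_i=\hat y_i+e_i$. Thus $r_i\leq1+h(X_{\Bc_i})+o(1)$. Sending a small fixed fraction of each message uncoded removes the $o(1)$ term, since $b_i>0$, and changes the rate by as little as we wish.

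If the storage code is linear, then all sequences are good as soon as one is. The image of $\pi_0$ is a subspace, and taking the translation vectors from a complement makes the encoder linear.
\end{proof}

Lemma~\ref{lem:local} implies that every storage code satisfies
\begin{equation}\label{eq:dimension}
h(X)\leq k .
\end{equation}

\begin{theorem}\label{thm:overall}
For every $\delta>0$ there is an index code of rate at most $\beta(G)+\delta$ in which every receiver has locality at most $k+1$.
\end{theorem}
\begin{proof}
Take a storage code of dimension close to $k$, with one block per vertex. By~\eqref{eq:dimension}, Lemma~\ref{lem:local} applies with $\Bc_i=K_i$ and $b_i=k$.
\end{proof}

\section{Locality Two at Almost All Receivers}\label{sec:two}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $G$ have saving $k\geq1$, and let $0<\varepsilon\leq1/2$. There is a number
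\[
n(k,\varepsilon)=2^{O((k/\varepsilon)^4\log(k/\varepsilon))},
\]
with an absolute implied constant, for which the following holds. For every storage code $X$ on $G$ there is an index code of rate at most $N-(1-\varepsilon)h(X)$ such that $r_i\leq k+1$ for all $i$, and
\[
r_i\leq\min\{2,\ 1+h(X_i)+\varepsilon\}
\]
for all but $n(k,\varepsilon)$ receivers.

In particular, there is a code of rate at most $\beta(G)+\varepsilon k$ with locality at most $k+1$ at every receiver and at most $2$ at all but $n(k,\varepsilon/2)$ receivers.
\end{theorem}

The last statement follows from the first by using $\varepsilon/2$ and a storage code of dimension close to $k$. For the rest of the section, fix $X$ and set
\[
D=\lceil4/\varepsilon\rceil,\qquad\lambda=\lfloor Dk\rfloor+1,\qquad a_v=\max\{1,\lceil Dh(X_v)\rceil\}.
\]
We measure information in units of $1/D$. Vertex $v$ needs at most $a_v\leq D$ units, and by~\eqref{eq:dimension} the whole codeword has fewer than $\lambda$ units of entropy.

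\subsection{Cores and cuts}

A \emph{core} is a set $Z$ with $F\subseteq Z\subseteq[N]$. A \emph{$Z$-walk} is a walk with at least one edge and no internal vertex in $Z$. Let $\Gamma_Z(v)$ be the set of vertices of $Z$ at which a $Z$-walk from $v$ ends. Applying~\eqref{eq:determine} to the vertices of $K_v$ shows that $X_v$ is a function of $X_{\Gamma_Z(v)}$. Our plan is to let the vertices outside $Z$ deliver all of $X_{\Gamma_Z(u)}$ to each $u\in Z$.

For $u\in Z$ and non-empty $A\subseteq\Gamma_Z(u)$, a \emph{$(u,A)$-cut} is a set $C\subseteq[N]\setminus Z$ that meets every $Z$-walk from $u$ to $A$. Positive integers $\kappa_v$, $v\notin Z$, are \emph{sufficient capacities} for $Z$ if
\begin{equation}\label{eq:sufficient}
\kappa(C)>D\,h\big(X_A\,|\,X_{\Gamma_Z(u)\setminus A}\big)
\end{equation}
for all such $u$, $A$ and $C$.

The information that the core supplies to a vertex $v$ is
\[
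Y_Z(v)=\begin{cases}X_v,&v\in Z,\\ X_{\Gamma_Z(v)},&v\notin Z.\end{cases}
\]
If $Z\subseteq Z'$, then $Y_{Z'}(v)$ is a function of $Y_Z(v)$. This is clear for $v\in Z'$. For $v\notin Z'$, every walk from $\Gamma_{Z'}(v)$ to $F$ first meets $Z$ in a vertex of $\Gamma_Z(v)$, so~\eqref{eq:determine} applies. Hence
\begin{equation}\label{eq:drop}
\Delta_v(Z,Z'):=h(Y_Z(v))-h(Y_{Z'}(v))=h\big(Y_Z(v)\,|\,Y_{Z'}(v)\big)\geq0 .
\end{equation}
We will show that these drops, for a suitable $Z'$, pay for the capacity that $Z$ needs beyond the numbers $a_v$.

\subsection{A small family of cuts}

Fix a core $Z$ and a vertex $u\in Z$. For $S\subseteq[N]\setminus Z$, define
\[
K(S)=K_u\cup\bigcup_{v\in S}K_v,\qquad\partial S=K(S)\setminus(Z\cup S),\qquad P(S)=K(S)\cap Z,
\]
and
\[
g(S)=a(\partial S)+D\,h(X_{P(S)}).
\]
The function $g$ is submodular. Its first term equals $a\big((K(S)\cup S)\setminus Z\big)-a(S)$, which is a weighted coverage function minus a modular function. Its second term is submodular because entropy is monotone and submodular.

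Let $S^\circ$ consist of the vertices of $S$ that can be reached from $u$ by a walk whose other vertices all lie in $S$. Call $S$ \emph{rooted} if $S=S^\circ$. Since $\partial S^\circ\subseteq\partial S$ and $P(S^\circ)\subseteq P(S)$, we have $g(S^\circ)\leq g(S)$. Also $|\partial S|\leq g(S)$, because $a_v\geq1$.

\begin{lemma}\label{lem:family}
There is a family $\Fc_u$ of at most $(\lambda+2)^{3\lambda(\lambda+2)}$ sets $T\subseteq[N]\setminus Z$, each with $|\partial T|\leq\lambda+1$, such that every rooted set $S$ with $g(S)\leq\lambda$ is contained in some $T\in\Fc_u$ with $g(T)\leq g(S)+1$.
\end{lemma}
\begin{proof}
Put $p=3(\lambda+2)$, and let $g^*(Q)=\min\{g(S):S\supseteq Q\}$. Consider a set $Q$ with $g^*(Q)\leq\lambda$. Call $S\supseteq Q$ \emph{nearly optimal} if $g(S)\leq g^*(Q)+1/p$. An intersection of supersets of $Q$ has value at least $g^*(Q)$. So, by submodularity, a union $U$ of $j$ nearly optimal sets satisfies
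\begin{equation}\label{eq:union}
g(U)\leq g^*(Q)+j/p .
\end{equation}
Among all unions $U$ of $p$ nearly optimal sets, with repetitions allowed, choose one that maximizes $|U^\circ|$. Put $T(Q)=U^\circ$. Then $g(T(Q))\leq g^*(Q)+1$, and hence $|\partial T(Q)|\leq\lambda+1$. We claim that
\begin{equation}\label{eq:progress}
g^*(Q\cup\{v\})>g^*(Q)+1/p\qquad\text{for every }v\in\partial T(Q).
\end{equation}

Suppose instead that some $v\in\partial T(Q)$ lies in a nearly optimal set. Adding this set to $U$ gives a union $W=S_1\cup\dots\cup S_{p+1}$ of nearly optimal sets with $|W^\circ|>|U^\circ|$. Let $W_i$ be the union with $S_i$ omitted. By the choice of $U$, the set $W_i^\circ$ is a proper subset of $W^\circ$. So $W^\circ$ contains a vertex $v_i\in\partial(W_i^\circ)$. This vertex is not in $W_i$, and therefore $S_i$ is the only one of the $p+1$ sets that contains it. Further, $v_i\in K(S_{j(i)})$ for some $j(i)\neq i$.

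The undirected graph with edges $\{i,j(i)\}$ is $3$-colourable, since none of its subgraphs has more edges than vertices. Hence there is a set $I$ of $\lambda+2$ indices such that $j(i)\notin I$ for all $i\in I$. The boundary of $\bigcup_{i\in I}S_{j(i)}$ contains the $\lambda+2$ distinct vertices $v_i$, $i\in I$. But by~\eqref{eq:union} this union has value at most $\lambda+1/3$. This contradiction proves~\eqref{eq:progress}.

Now build a tree with root $Q=\emptyset$. Note that $g^*(\emptyset)\leq g([N]\setminus Z)<\lambda$. The children of a node $Q$ are the sets $Q\cup\{v\}$ with $v\in\partial T(Q)$ and $g^*(Q\cup\{v\})\leq\lambda$. Each node has at most $\lambda+1$ children, and the depth is at most $p\lambda$ by~\eqref{eq:progress}. Let $\Fc_u$ consist of the sets $T(Q)$ for the nodes of this tree. There are at most $(\lambda+2)^{p\lambda}$ of them.

Given a rooted $S$ with $g(S)\leq\lambda$, take a deepest node $Q\subseteq S$. If $S\not\subseteq T(Q)$, then $S$ contains a vertex $v\in\partial T(Q)$ because it is rooted, and $Q\cup\{v\}$ is a deeper node. So $S\subseteq T(Q)$, and $g(T(Q))\leq g^*(Q)+1\leq g(S)+1$.
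\end{proof}

\begin{lemma}\label{lem:step}
For every core $Z$ there is a core $Z'\supseteq Z$ with $|Z'|\leq2^{O(\lambda^2\log\lambda)}|Z|$ such that the capacities
\[
\kappa_v=a_v+2+\lfloor D\Delta_v(Z,Z')\rfloor
\]
are sufficient for $Z$.
\end{lemma}
\begin{proof}
Obtain $Z'$ by adding to $Z$ the sets $\partial T$ for all $u\in Z$ and $T\in\Fc_u$. The size bound follows from Lemma~\ref{lem:family}.

Let $C$ be a $(u,A)$-cut, and write $\Gamma=\Gamma_Z(u)$. Let $S$ be the rooted part of $[N]\setminus(Z\cup C)$. Then $\partial S\subseteq C$ and $P(S)\subseteq\Gamma\setminus A$. Since $A$ is non-empty, so is $\partial S$. To prove~\eqref{eq:sufficient}, it is enough to show that
\begin{equation}\label{eq:goal}
D\,h(X_\Gamma)<\kappa(\partial S)+D\,h(X_{P(S)}).
\end{equation}
This is immediate if $g(S)>\lambda$. Otherwise take $T\in\Fc_u$ as in Lemma~\ref{lem:family}, and put $B=\partial T\cup P(T)\subseteq Z'$. Then
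\[
D\,h(X_B)\leq g(T)\leq g(S)+1 .
\]

A walk can leave $T$ only by entering $B$. By~\eqref{eq:determine}, $X_{T\cup B}$ is therefore a function of $X_B$. Every $v\in\partial S$ lies in $T\cup B$, and so does the first vertex of $Z'$ on any walk from $v$. Hence $Y_{Z'}(v)$ is a function of $X_B$, and~\eqref{eq:drop} gives
\[
h\big(X_{\Gamma_Z(v)}\,|\,X_B\big)\leq\Delta_v(Z,Z')\qquad\text{for }v\in\partial S .
\]
Each vertex of $\Gamma$ lies either in $P(S)\subseteq B$ or in $\Gamma_Z(v)$ for some $v\in\partial S$. Consequently
\[
D\,h(X_\Gamma)\leq g(S)+1+\sum_{v\in\partial S}D\Delta_v(Z,Z').
\]
Since $\kappa_v>a_v+1+D\Delta_v(Z,Z')$ and $\partial S$ is non-empty, \eqref{eq:goal} follows.
\end{proof}

\subsection{Relaying outside the core}

A \emph{$(U,W)$-linkage} in a directed graph is a set of vertex-disjoint paths whose first vertices form $U$ and whose last vertices form $W$. Paths with a single vertex are allowed, and the pairing of $U$ with $W$ is not prescribed. The next lemma is a form of the main bound of~\cite{LSB}.

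\begin{lemma}\label{lem:linkages}
Suppose that an acyclic directed graph has a $(U_j,W_j)$-linkage with at most $\lambda$ paths for each $j\in[p]$. Then these linkages can be chosen so that at most $p^2\lambda^3$ vertices have two or more incoming edges in their union.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $m$ be a multiple of $D|\Cc|$. A \emph{slot} is a block of $L=mM/D$ symbols.

\begin{lemma}\label{lem:relay}
Let $\kappa$ be sufficient for the core $Z$. For large $m$ there is a storage code with at least $|\Tc_m|/2$ codewords in which each $z\in Z$ uses $D$ slots and each $v\notin Z$ uses $\kappa_v$ slots. For all but $(|Z|+1)^{O(\lambda)}$ vertices $v$, we have $v\notin Z$ and each slot of $v$ is a function of at most one slot held in $K_v$.
\end{lemma}
\begin{proof}
Form a directed graph on the slots of the vertices outside $Z$, with an edge from each slot of $v'$ to each slot of $v$ whenever $v'\in K_v$. It is acyclic because $F\subseteq Z$. For $u\in Z$ and non-empty $A\subseteq\Gamma_Z(u)\setminus K_u$, put
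\[
d(u,A)=\big\lfloor D\,h(X_A\,|\,X_{\Gamma_Z(u)\setminus A})\big\rfloor+1\leq\lambda .
\]
Consider the paths that start at a slot of a vertex $v$ with $K_v\cap A\neq\emptyset$ and end at a slot held in $K_u$. If a set of slots meets all these paths, then the vertices whose slots all belong to it form a $(u,A)$-cut. By~\eqref{eq:sufficient} and Menger's theorem, there is a linkage of $d(u,A)$ such paths. To the first slot of each path, belonging to $v$ say, attach an \emph{origin} in $K_v\cap A$.

For each $u$, retain only one linkage for each multiset of origins. At most $p=|Z|(|Z|+1)^\lambda$ linkages remain. Each pair $(u,A)$ still has a linkage of $d(u,A)$ paths with origins in $A$ and last slots in $K_u$. Re-route the retained linkages by Lemma~\ref{lem:linkages}, keeping the origins attached to the same slots, and let $E$ be the set of edges that they use.

For $y\in\Tc_m$, let each $z\in Z$ store $y_z$. The \emph{inputs} of a slot outside $Z$ are the contents of its predecessors along edges of $E$, together with $y_z$ for each origin $z$ attached to it. The slot stores a uniformly random linear function of its inputs, and these functions are chosen independently. A slot with no inputs stores zero. Note that the slots held in $K_u\setminus Z$, and all slots that feed them, depend only on $y_{\Gamma_Z(u)}$.

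Call $y$ \emph{good} if, for every $u\in Z$, each $y'\in\Tc_m$ that produces the same contents in $K_u$ agrees with $y$ on $\Gamma_Z(u)$. Suppose that $y'$ produces the same contents in $K_u$ but differs from $y$, within $\Gamma_Z(u)$, exactly on $A\neq\emptyset$. Then $A\cap K_u=\emptyset$. On each path of the linkage for $(u,A)$, the inputs of the first slot differ and the contents of the last slot agree. So each path has a slot with different inputs and equal contents.

For a fixed choice of these $d(u,A)$ slots, exposing the linear functions in topological order bounds the probability of this event by $q^{-Ld(u,A)}$. The number of choices does not depend on $m$. By~\eqref{eq:types} there are at most $q^{LD\,h(X_A|X_{\Gamma_Z(u)\setminus A})}$ values of $y'_A$. By the definition of $d(u,A)$, the union bound tends to zero as $m\to\infty$. We can therefore fix the functions so that at least half of $\Tc_m$ is good. In the linear case all of $\Tc_m$ is then good.

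The good sequences give a storage code, because $y_u$ is a function of $y_{\Gamma_Z(u)}$. Distinct sequences give distinct codewords, because $y_F$ determines $y$. Finally, at most $p\lambda$ slots have an origin, and at most $p^2\lambda^3$ slots have more than one predecessor. The owners of these slots and the vertices of $Z$ are the only exceptional vertices.
\end{proof}

\subsection{Time sharing along a chain of cores}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $h(X)=0$, use uncoded transmission. Otherwise start from $Z_0=F$ and apply Lemma~\ref{lem:step} repeatedly. This gives cores $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_\lambda$ and sufficient capacities $\kappa^{(t)}$ for $Z_t$, $0\leq t<\lambda$. By~\eqref{eq:tau}, $|Z_\lambda|\leq2^{O(\lambda^3\log\lambda)}$. At every vertex the drops telescope:
\begin{equation}\label{eq:telescope}
\sum_{t=0}^{\lambda-1}D\Delta_v(Z_t,Z_{t+1})\leq D\,h(Y_{Z_0}(v))<\lambda .
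\end{equation}

Apply Lemma~\ref{lem:relay} to each of $Z_0,\dots,Z_{\lambda-1}$ with the same large $m$, and take the product of the $\lambda$ storage codes. In the $t$th code, a vertex $v$ uses at most $D+2+D\Delta_v(Z_t,Z_{t+1})$ slots. By~\eqref{eq:telescope} it uses at most $\lambda(D+3)$ slots in all. Pad every vertex with zeros to exactly this many slots. The resulting storage code has dimension at least
\[
\frac{\lambda\,\big(mM\,h(X)-o(m)\big)}{\lambda(D+3)L}=\frac{D}{D+3}\,h(X)-o(1).
\]
For large $m$ this is strictly greater than $(1-\varepsilon)h(X)$.

Call a vertex \emph{ordinary} if it is exceptional in none of the $\lambda$ codes. All but $\lambda(|Z_\lambda|+1)^{O(\lambda)}=2^{O(\lambda^4\log\lambda)}$ vertices are ordinary, and $\lambda=O(k/\varepsilon)$. By~\eqref{eq:telescope}, the content of an ordinary vertex $v$ is a function of at most $\sum_t\kappa^{(t)}_v\leq\lambda(a_v+3)$ slots held in $K_v$.

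Now apply Lemma~\ref{lem:local} with the slots as blocks. For an ordinary vertex we may take
\[
b_v=\frac{a_v+3}{D+3}\leq\min\{1,\ h(X_v)+\varepsilon\}.
\]
For every other vertex, let $\Bc_v$ contain all the slots held in $K_v$ and take $b_v=k$, which is valid by~\eqref{eq:dimension}. The resulting index code has the stated rate and localities.
\end{proof}

\section{The Trade-off Between Rate and Average Locality}\label{sec:tradeoff}

We now show that the converse of Lemma~\ref{lem:converse} is nearly tight when $N$ is large compared with $k$.

\begin{theorem}\label{thm:tradeoff}
Let $G$ have $N$ receivers and saving $k\geq1$. For $0\leq s<k$ and $0<\varepsilon\leq1/2$,
\begin{align}
r^*_G(s)&\geq1+\frac{w_G(s)}{N}-\frac{2s}{N},\label{eq:lower}\\
r^*_G\big((1-\varepsilon)s\big)&\leq1+\frac{w_G(s)}{N}+\varepsilon+\frac{k\,n(k,\varepsilon/2)}{N}.\label{eq:upper}
\end{align}
\end{theorem}
\begin{proof}
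\emph{Converse:} Inequality~\eqref{eq:lower} is Lemma~\ref{lem:converse}.

\emph{Achievability:} By the definition of $w_G$, there is a storage code with $(1-\varepsilon/2)h(X)\geq(1-\varepsilon)s$ and $\sum_ih(X_i)\leq w_G(s)+\varepsilon N/2$. Apply Theorem~\ref{thm:main} with $\varepsilon/2$, and add up the localities.
\end{proof}

\begin{corollary}\label{cor:asymptotic}
Consider any sequence of problems with $N\to\infty$ and $1\leq k\leq(\log N)^{1/5}$. A saving of $(1-o(1))k$ is achievable with $\ravg\leq2$. For every fixed $\theta\in[0,1)$,
\[
r^*_G(\theta k)=1+\frac{w_G(\theta k)}{N}+o(1).
\]
This applies, in particular, to problems with a cycle for which $N-\minrank(G)$ is bounded.
\end{corollary}
\begin{proof}
Take $\varepsilon=(\log N)^{-1/25}$. Then $(k/\varepsilon)^4\leq(\log N)^{24/25}$, so $k\,n(k,\varepsilon/2)=N^{o(1)}$. Theorem~\ref{thm:main} gives a saving of $(1-\varepsilon)k$ with $\ravg\leq2+o(1)$. Sending a vanishing fraction of each message uncoded brings $\ravg$ down to $2$.

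For the second statement, the lower bound is~\eqref{eq:lower}. For the upper bound, use~\eqref{eq:upper} with $s=\theta k/(1-\varepsilon)$. Since $w_G$ is convex and $w_G(k)\leq N$,
\[
w_G(s)\leq w_G(\theta k)+N\,\frac{s-\theta k}{k-\theta k}=w_G(\theta k)+o(N).\qedhere
\]
\end{proof}

\begin{example}[One feedback vertex]\label{ex:one}
Suppose that $F=\{f\}$, so that $k=1$ and $\minrank(G)=N-1$. Let $N_c$ be the length of a shortest cycle. For each $0\leq j<N_c$, the vertices at distance $j$ from $f$ meet every cycle, and so they determine the codeword of any storage code. These $N_c$ sets are disjoint, which gives $w_G(s)\geq sN_c$. By~\eqref{eq:lower},
\[
r^*_G(s)\geq1+\frac{s(N_c-2)}{N}.
\]
The code of~\cite{NDKL} has rate $N-1$ and $\ravg=(N+N_c-2)/N$, so time sharing it with uncoded transmission gives equality.

For the directed $N$-cycle with $N\geq3$, the bound says that every code has rate at least $N(N-1-\ravg)/(N-2)$. This was proved for linear codes in~\cite{NDKL}, and for arbitrary codes the corresponding trade-off was obtained for $N=3$ in~\cite{NKL,NKLD}. Long cycles also show that the constant two in Theorem~\ref{thm:main} and Corollary~\ref{cor:asymptotic} cannot be replaced by a smaller absolute constant.
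\end{example}

\begin{remark}
Corollary~\ref{cor:asymptotic} reduces the trade-off to a quantity in which locality plays no part. It does not give a closed formula for $w_G$, whose domain already determines $\beta(G)$. We do not know whether the number of exceptions in Theorem~\ref{thm:main} can be made polynomial in $k/\varepsilon$, or whether average locality $2+o(1)$ is possible for bounded $k$ with no loss of rate. The worst-case overall locality needed to approach the optimal rate is at most $k+1$, and it exceeds $k^{0.29}$ for infinitely many $k$. Its order of growth remains open.
\end{remark}

\appendix[Proof of Lemma~\ref{lem:linkages}]

Choose the linkages so that their union $H$ has as few edges as possible. Say that an edge is \emph{needed} by $j$ if every $(U_j,W_j)$-linkage in $H$ uses it. By minimality, each edge of $H$ is needed by some index. Two edges that enter the same vertex cannot be needed by the same index.

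Fix two indices, with chosen linkages $\Pc$ and $\Qc$. Call a vertex a \emph{junction} if it is entered by two distinct edges, one needed by the index of $\Pc$ and the other by the index of $\Qc$. There are at most $p^2/2$ pairs of indices, so it is enough to show that there are at most $2\lambda^3$ junctions.

Split each vertex $x$ into an edge from $x^-$ to $x^+$, with incoming edges entering $x^-$ and outgoing edges leaving $x^+$. Since the graph is acyclic, linkages now correspond to $0/1$ flows with prescribed sources and sinks. The \emph{residual graph} of $\Pc$ consists of the edges of $H$ not used by $\Pc$ and the reversals of the edges used by $\Pc$. Pushing flow around a cycle of this graph gives another linkage in $H$ with the same sets of ends. Therefore:
\begin{quote}
$(*)$ No closed walk in the residual graph of $\Pc$ contains the reversal of an edge needed by its index. The same holds for $\Qc$.
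\end{quote}

Let $H'$ consist of the edges used by $\Qc$ but not $\Pc$, together with the reversals of the edges used by $\Pc$ but not $\Qc$. Then $H'$ lies in the residual graph of $\Pc$, and its reversal lies in the residual graph of $\Qc$. As the difference of two flows of value at most $\lambda$, the graph $H'$ decomposes into cycles and at most $2\lambda$ paths, whose ends are vertices with unequal in-degree and out-degree.

At a junction $x$, the vertex $x^-$ has exactly one incoming edge in $H'$, namely the needed edge of $\Qc$. It has exactly one outgoing edge, namely the reversal of the needed edge of $\Pc$. By $(*)$ it lies on none of the cycles, so it is an internal vertex of one of the paths.

Suppose that one of these paths visits junctions $x$ and $y$ in this order, and that $x$ and $y$ lie on a common path $P\in\Pc$ and on a common path $Q\in\Qc$. By acyclicity, they appear in the same order on $P$ and on $Q$.
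\begin{itemize}
\item If $x$ comes first, follow $H'$ from $x^-$ to $y^-$ and return backwards along $P$. This closed walk contradicts $(*)$ for $\Pc$.
\item If $y$ comes first, follow $H'$ in reverse from $y^-$ to $x^-$ and return backwards along $Q$. This closed walk contradicts $(*)$ for $\Qc$.
\end{itemize}
So each of the at most $2\lambda$ paths contains at most one junction for each of the at most $\lambda^2$ pairs $(P,Q)$. Hence there are at most $2\lambda^3$ junctions.\hfill$\square$

\end{document}
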